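\documentclass[a4paper, oneside, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\barX}{\overline{X}}
\newcommand{\barZ}{\overline{Z}}
\newcommand{\hatphi}{\widehat{\Phi}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[A short complexity proof for spring-coupled MLMC]{A short proof of the complexity theorem for higher-order spring-coupled multilevel Monte Carlo}
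\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{multilevel Monte Carlo, invariant measure, spring coupling, change of measure, Lyapunov function}
\subjclass[2020]{60H35, 65C05, 60H10}

\begin{document}

\begin{abstract}
A short proof is given of the complexity theorem of Hoel and Ragunathan for the order 1.5 spring-coupled multilevel Monte Carlo (MLMC) approximation of invariant measures of dissipative, non-contractive SDE. The coarse path and the gap between the fine and coarse paths, divided by $h^{3/2}$, together form a Markov chain that is dissipative uniformly in the step size $h$. One drift inequality for this chain yields stability, the strong coupling rate, and the moments of the Radon--Nikodym derivatives.

The argument also improves the theorem. For the same estimator and under the same assumptions, a mean square error $\epsilon^2$ is reached at cost $\cO(\epsilon^{-2}|\log\epsilon|^{4/3})$ for Lipschitz payoffs and $\cO(\epsilon^{-2}|\log\epsilon|^{3/2}(\log|\log\epsilon|)^{1/2})$ for indicator payoffs. A supplementary argument, which uses a known heat kernel bound, extends the first bound to indicator payoffs and removes the assumption that the numerical solution has a bounded density.
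\end{abstract}

\maketitle

\section{Introduction}

Consider the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
  \mathrm{d}X_t = a(X_t)\di t + \mathrm{d}W_t, \qquad X_0 = x_0\in\bR^d,
\end{equation}
driven by a standard Wiener process $W$. The drift $a$ is dissipative, so that there is a unique invariant measure $\pi$, but two solutions driven by the same noise need not approach each other. The task is to compute $\pi(\Phi)=\int\Phi\di\pi$ for a payoff $\Phi\colon\bR^d\to\bR$ with mean square error at most $\epsilon^2$. Hoel and Ragunathan \cite[Theorem~7]{HR} showed that a multilevel Monte Carlo (MLMC) estimator built on the order 1.5 It\^o--Taylor scheme does this at cost
\begin{equation}\label{eq:HRcost}
  \cO\big(\epsilon^{-2}|\log\epsilon|^{3/2}(\log|\log\epsilon|)^{1/2}\big)
  \qquad\text{and}\qquad
  \cO\big(\epsilon^{-2}|\log\epsilon|^{5/3+\xi}\big),\quad \xi>0,
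\end{equation}
for Lipschitz payoffs and indicator payoffs, respectively.

The contribution of this paper is a short proof of that theorem, with the estimator, the assumptions and the range of spring constants unchanged. The proof gives smaller logarithmic factors than \eqref{eq:HRcost} in both cases. Besides textbook stochastic calculus, it uses only the geometric ergodicity of \eqref{eq:sde}, which is also an input in \cite{HR}.

MLMC path simulation was introduced in \cite{Giles}, and was adapted in \cite{GMSVZ} to invariant measures of contractive SDE. Without contractivity, the variance of the level corrections can grow exponentially with the simulation time $T$. Fang and Giles \cite{FG} prevent this by joining the fine and coarse Euler paths with a spring, and compensating with Radon--Nikodym derivatives. Their bound on these derivatives requires a step size $h\lesssim T^{-1}$, which leads to the cost $\cO(\epsilon^{-2}|\log\epsilon|^2)$. The same coupling has recently been used in quantum MLMC \cite{LL}.

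The higher-order method is analysed in \cite{HR} along the lines of \cite{FG}, and we know of no other proof of \eqref{eq:HRcost}. Stability is proved first. The gap between the two paths is then estimated three times, with orders $1/2$, $1$ and $3/2$, keeping track of the dependence on the moment exponent; the second pass involves sixteen terms. Finally, H\"older's inequality in time reduces the moments of the Radon--Nikodym derivatives to exponential moments of the gap at single times. These are bounded for $h\lesssim(T\log T)^{-1/2}$ by treating large and small gaps separately, with H\"older exponents that depend on $h$.

We replace these steps by the study of one Markov chain,
\[
  U=\big(\text{coarse path},\ h^{-3/2}\times\text{gap}\big).
\]
A single application of It\^o's formula shows that $U$ moves like an Euler scheme with dissipative drift (Lemma~\ref{lem:step}). Its moments are therefore bounded, which gives stability and the order $3/2$ at once. The same drift inequality, exponentiated, produces a supermartingale that controls the time sum of $|U|^2$ directly. This bounds the moments of the Radon--Nikodym derivatives by $\exp(CTh^3)$, so steps of size $T^{-1/3}$ become admissible.

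The tools are classical. Normalised discretisation errors are studied jointly with the solution in \cite{KP}. Separating the mean of a local error from its fluctuation is the idea of Milstein's mean-square convergence theorem \cite[Section~1.1]{MilT}, and drift inequalities are used as in \cite{MT,MSH}. Our passage from second moments to exponential moments is an elementary relative of inequalities in \cite{AMS,BG}. Local errors and an auxiliary process are also used to bound divergences in \cite{AC}, where the R\'enyi version assumes $W_\infty$ bounds. From \cite{FG,HR} we keep the Cauchy--Schwarz reduction \eqref{eq:CS}, the estimate of a Radon--Nikodym derivative through its logarithm, and the splitting \eqref{eq:split}. Indicators are handled by the boundary layer argument of \cite{Avi,GHM}, as in \cite{HR}, and samples are allocated as in \cite{Giles}.

Section~\ref{sec:method} fixes the assumptions and recalls the estimator. Section~\ref{sec:results} states the results, Section~\ref{sec:conclusion} comments on their scope, and Section~\ref{sec:proofs} contains all proofs. For numerical experiments with the method we refer to \cite[Section~4]{HR}.

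\section{Notation and the spring-coupled method}\label{sec:method}

\subsection{Notation and assumptions}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(\Prob)$ norm, and $Da$ for the Jacobian of $a$. The following three assumptions, taken from \cite{HR}, hold throughout.

\begin{asm}[Regularity]\label{asm:reg}
The drift is $C^3$, and its partial derivatives of orders one, two and three are bounded.
\end{asm}

\begin{asm}[Lipschitz products]\label{asm:prod}
The functions $a_i\,\partial a_k/\partial x_i$, $1\le i,k\le d$, are Lipschitz.
\end{asm}

\begin{asm}[Dissipativity]\label{asm:diss}
For some $\alpha,\beta>0$ and all $x$, $\inner{x,a(x)}\le\beta-\alpha|x|^2$.
\end{asm}

Let $b\coloneqq Da\,a+\frac12\Delta a$ be the generator of \eqref{eq:sde} applied to $a$. By Assumptions~\ref{asm:reg} and~\ref{asm:prod},
\begin{equation}\label{eq:lip}
  a,\ Da\text{ and } b\text{ are Lipschitz, and } Da\text{ is bounded.}
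\end{equation}
Let $\lambda>0$ satisfy $\inner{x-y,a(x)-a(y)}\le\lambda|x-y|^2$ for all $x,y$. We fix any spring constant $S>\lambda/2$ and put
\[
  \gamma\coloneqq\min(\alpha,\,2S-\lambda)>0 .
\]
Under Assumptions~\ref{asm:reg} and~\ref{asm:diss} the SDE is geometrically ergodic \cite[Theorem~6.1]{MT}, \cite[Section~4]{MSH}: for every Borel function $\Phi$ of at most linear growth there are $\mu^\star,\lambda^\star>0$ such that
\begin{equation}\label{eq:erg}
  |\E\Phi(X_T)-\pi(\Phi)|\le\mu^\star\e^{-\lambda^\star T},\qquad T\ge0 .
\end{equation}

Constants $C,c>0$ may change from line to line. They may depend on $a,d,x_0,S,\Phi$, on the constants in the assumptions, and on the exponents $p,\xi$ under consideration. They never depend on $T$, $h$, $\epsilon$, a time or level index, or the current state of the scheme. ``For small $h$'' means for $0<h\le h_*$, where $h_*\le1$ is a constant of this kind.

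\subsection{The spring-coupled method}
Let $T>1$ and $N=T/h\in\bN$. Let $W'$ be an independent copy of $W$, let $\Delta V_n=(\Delta W_n,\Delta W'_n)$ be the increment of $(W,W')$ over $[nh,(n+1)h]$, and set $\Delta Z_n=\frac h2(\Delta W_n+\Delta W'_n/\sqrt3)$. The order 1.5 scheme is $\barX_0=x_0$, $\barX_{n+1}=\Psi_h(\barX_n;\Delta W_n,\Delta Z_n)$, where
\[
  \Psi_h(x;w,z)\coloneqq x+ha(x)+w+Da(x)z+\tfrac12h^2b(x).
\]
Its terminal value $\barX_N$ is denoted by $\barX^h_T$.

For even $N$, the fine and coarse paths of \cite[equations (7)--(10)]{HR} start at $Y_0^f=Y_0^c=x_0$. In terms of the gap $g_n\coloneqq Y_n^f-Y_n^c$, they are given by\footnote{The spring term in equation (10) of \cite{HR} is misprinted as a multiple of $Y^f-Y^f$. We use the intended term, defined in equation (16) there.}
\begin{equation}\label{eq:scheme}
\begin{aligned}
  Y^f_{n+1}&=\Psi_h(Y^f_n;\Delta W_n,\Delta Z_n)-Shg_n,\\
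  Y^c_{2k+1}&=\Psi_h(Y^c_{2k};\Delta W_{2k},\Delta Z_{2k})+Shg_{2k},\\
  Y^c_{2k+2}&=\Psi_{2h}(Y^c_{2k};\Delta W_{2k}+\Delta W_{2k+1},\barZ_k)+2Shg_{2k},
\end{aligned}
\end{equation}
where $\barZ_k\coloneqq\Delta Z_{2k}+\Delta Z_{2k+1}+h\Delta W_{2k}$. The noise pair in the last line has the law that $(\Delta W_0,\Delta Z_0)$ has for step size $2h$. Define shifts in $\bR^{2d}$ by
\[
  \sigma^f_n\coloneqq-S\,(g_n,-\sqrt3\,g_n),\qquad
  \sigma^c_{2k}=\sigma^c_{2k+1}\coloneqq S\,(g_{2k},-2\sqrt3\,g_{2k}).
\]
The Radon--Nikodym derivatives $R^f$ and $R^c$ of \cite[equations (14), (17)]{HR} are obtained by taking $\sigma=\sigma^f$ and $\sigma=\sigma^c$ in
\begin{equation}\label{eq:R}
  R\coloneqq\e^{-I-Q/2},\qquad
  I\coloneqq\sum_{n<N}\inner{\sigma_n,\Delta V_n},\qquad
  Q\coloneqq h\sum_{n<N}|\sigma_n|^2 .
\end{equation}
Each $\sigma_n$ is determined by $\Delta V_0,\dots,\Delta V_{n-1}$. Successive conditioning therefore gives
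\begin{equation}\label{eq:mart}
  \E\,\e^{-qI-q^2Q/2}=1,\qquad q\in\bR,
\end{equation}
and shows that the vectors $\Delta V_n+h\sigma_n$ are independent and $\mathcal N(0,h\mathrm I_{2d})$ under $R\di\Prob$. Adding $h\sigma^f_n$ to $\Delta V_n$ adds $-Shg_n$ to $\Delta W_n$ and leaves $\Delta Z_n$ unchanged. Adding $h\sigma^c_n$ instead adds $2Shg_{2k}$ to $\Delta W_{2k}+\Delta W_{2k+1}$ and leaves $\barZ_k$ unchanged. The shifts thus absorb the springs, and
\begin{equation}\label{eq:girsanov}
  \E[\varphi(Y^f_N)R^f]=\E\varphi(\barX^h_T),\qquad
  \E[\varphi(Y^c_N)R^c]=\E\varphi(\barX^{2h}_T)
\end{equation}
for Borel functions $\varphi$ of polynomial growth.

The level correction is $P\coloneqq\Phi(Y^f_N)R^f-\Phi(Y^c_N)R^c$. Given $h_0$ with $T/h_0\in\bN$, let $P_0=\Phi(\barX_T^{h_0})$, and for $\ell\ge1$ let $P_\ell$ be $P$ with step size $h_\ell=2^{-\ell}h_0$. With independent samples $P_\ell^{(i)}$, the estimator and its cost (up to a constant factor) are
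\[
  \hatphi\coloneqq\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}P_\ell^{(i)},
  \qquad
  \Cost\coloneqq\sum_{\ell=0}^LN_\ell\,\frac T{h_\ell}.
\]
By \eqref{eq:girsanov} the expectations telescope, so $\E\hatphi=\E\Phi(\barX_T^{h_L})$.

\section{Theoretical results}\label{sec:results}

The results below are proved in Section~\ref{sec:proofs}, in the order stated. They rest on the Markov chain
\[
  U_k\coloneqq\big(Y^c_{2k},\,h^{-3/2}g_{2k}\big)\in\bR^{2d},\qquad U_0=(x_0,0).
\]
It is driven by the vectors $\chi_k\coloneqq h^{-1/2}(\Delta V_{2k},\Delta V_{2k+1})$, which are independent copies of a standard Gaussian vector $\chi$ in $\bR^{4d}$. By \eqref{eq:scheme}, there is a deterministic function $H$, depending on $h$, such that
\[
  U_{k+1}=U_k+H(U_k,\chi_k).
\]

\begin{lemma}[One step of the rescaled chain]\label{lem:step}
Let $p\ge2$. For small $h$ and all $u\in\bR^{2d}$, $v\in\bR^{4d}$,
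\begin{align}
  \inner{u,\E H(u,\chi)}&\le-\gamma h|u|^2+Ch,\label{eq:H1}\\
  \|H(u,\chi)\|_p&\le C(h^{1/2}+h|u|),\label{eq:H2}\\
  |H(u,v)-H(u,0)|&\le C|v|.\label{eq:H3}
\end{align}
\end{lemma}

The first two bounds are those of an Euler step with dissipative drift, and they give the next theorem.

\begin{thm}[Stability and strong coupling rate]\label{thm:moments}
Let $p\ge2$. For small $h$, $\sup_k\|U_k\|_p\le C$. In particular, for all $k$,
\[
  \|Y^f_{2k}\|_p+\|Y^c_{2k}\|_p\le C,\qquad \|Y^f_{2k}-Y^c_{2k}\|_p\le Ch^{3/2}.
\]
\end{thm}

The bound \eqref{eq:H3} is weaker by a factor $h^{1/2}$ than its Euler counterpart. It still controls $\exp(\theta|U_k|^2)$ for $\theta\le ch$, and the Radon--Nikodym derivatives only call for $\theta$ of order $h^3$.

\begin{thm}[Moments of the Radon--Nikodym derivatives]\label{thm:weights}
Let $p\ge2$ and $R\in\{R^f,R^c\}$. For small $h$ and all $T>1$,
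\[
  \E R^p\le\exp(CTh^3).
\]
If moreover $Th^3\le1$, then $\|R-1\|_p\le C(Th^3)^{1/2}$.
\end{thm}

We consider the two classes of payoffs treated in \cite{HR}.

\begin{asm}[Lipschitz payoff]\label{asm:lip}
$\Phi$ is globally Lipschitz.
\end{asm}

\begin{asm}[Indicator payoff]\label{asm:ind}
$\Phi=\mathbf 1_G$ for a Borel set $G\subset\bR^d$, and there are $C_v,C_\rho,C_0>0$ such that
\begin{enumerate}
\item[(a)] the set $G_\delta\coloneqq\{x:\operatorname{dist}(x,\partial G)\le\delta\}$ satisfies $\vol(G_\delta)\le C_v\delta$ for $0<\delta\le1$;
\item[(b)] $Y^f_N$ has a density bounded by $C_\rho$ for all $T>1$ and all small $h\le h_{\max}(T)$, where $h_{\max}(T)\coloneqq\min(1,C_0/\sqrt{T\log T})$.
\end{enumerate}
\end{asm}

Part (b) is \cite[Assumption~5]{HR}. Part (a) is the hypothesis of \cite[Lemma~1]{HR}, on which the results for indicators in that paper rely.

\begin{thm}[Moments of the level correction]\label{thm:level}
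Let $p\ge2$ and $\xi\in(0,1)$. Let $h$ be small and $Th^3\le1$. Under Assumption~\ref{asm:lip},
\[
  \E|P|^p\le C(Th^3)^{p/2}.
\]
Under Assumption~\ref{asm:ind}, if also $h\le h_{\max}(T)$,
\[
  \E|P|^p\le C\big((Th^3)^{p/2}+h^{3/2-\xi}\big).
\]
\end{thm}

In particular, the variance grows at most linearly in $T$ in this range of step sizes. We can now state the main result, which contains \cite[Theorem~7]{HR}.

\begin{thm}[MLMC complexity]\label{thm:main}
Let Assumptions~\ref{asm:reg}--\ref{asm:diss} hold, let $S>\lambda/2$, and let Assumption~\ref{asm:lip} or Assumption~\ref{asm:ind} hold. For sufficiently small $\epsilon>0$, put $T=\lceil\log(4\mu^\star/\epsilon)/\lambda^\star\rceil$. Take any $h_0\le T^{-1/3}$ with $T/h_0\in\bN$; for an indicator payoff require also $h_0\le h_{\max}(T)$. Then $L$ and $N_0,\dots,N_L$ can be chosen so that
\[
  \E\big[(\hatphi-\pi(\Phi))^2\big]\le\epsilon^2
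  \qquad\text{and}\qquad
  \Cost\le C\epsilon^{-2}\,T/h_0 .
\]
With the largest admissible $h_0$,
\[
  \Cost=\begin{cases}
    \cO\big(\epsilon^{-2}|\log\epsilon|^{4/3}\big)&\text{under Assumption~\ref{asm:lip}},\\[2pt]
    \cO\big(\epsilon^{-2}|\log\epsilon|^{3/2}(\log|\log\epsilon|)^{1/2}\big)&\text{under Assumption~\ref{asm:ind}}.
  \end{cases}
\]
In particular, both bounds in \eqref{eq:HRcost} hold.
\end{thm}

\begin{rem}
The intermediate theorems of \cite{HR} state explicit dependences of their constants on $p$. We do not reprove those. The proof of Theorem~\ref{thm:main} uses only finitely many values of $p$.
\end{rem}

The restriction $h_0\le h_{\max}(T)$ appears only because Assumption~\ref{asm:ind}(b) is posed in that range. The following supplement, which is not used for Theorem~\ref{thm:main}, removes both.

\begin{prop}[Indicator payoffs without the density assumption]\label{prop:nodensity}
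For $\Phi=\mathbf 1_G$, Theorem~\ref{thm:main} remains true without Assumption~\ref{asm:ind}\textup{(b)} and without the restriction $h_0\le h_{\max}(T)$. The cost $\cO(\epsilon^{-2}|\log\epsilon|^{4/3})$ is thus attained for both classes of payoffs.
\end{prop}

\section{Conclusion and future scope}\label{sec:conclusion}

Once the gap is measured in units of $h^{3/2}$, the error analysis of the spring-coupled scheme becomes a stability analysis of one chain. The condition $Th^3\le1$, which keeps the variance bound of order one, then also controls the Radon--Nikodym derivatives. We do not claim that the exponent $4/3$ is optimal, and we have not tracked the dependence on the dimension.

The estimates for the chain use the integrator only through Lemma~\ref{lem:step}, so it is natural to look for the same three inequalities for other schemes. State-dependent noise and superlinear drifts would need a substitute for \eqref{eq:H3}, whose proof uses additive noise and a bounded Jacobian.

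\section{Theoretical proofs}\label{sec:proofs}

\subsubsection*{Proof of Lemma~\ref{lem:step}}
Write $u=(y,h^{-3/2}g)$ and $x=y+g$. Run \eqref{eq:scheme} for two steps from $(Y^f_0,Y^c_0)=(x,y)$, and put $x_1=Y^f_1$, $y_2=Y^c_2$. Then $H=(y_2-y,\,h^{-3/2}(g_2-g))$. With
\[
  \rho\coloneqq a(x_1)-a(x)-Da(x)\Delta W_0-hb(x),
\]
the scheme gives the exact identities
\begin{align}
  x_1-x&=ha(x)+\Delta W_0+\big\{Da(x)\Delta Z_0+\tfrac12h^2b(x)-Shg\big\},\label{eq:x1}\\
  y_2-y&=2ha(y)+\Delta W_0+\Delta W_1+\big\{Da(y)\barZ_0+2h^2b(y)+2Shg\big\},\label{eq:y2}\\
  g_1-g&=h\big(a(x)-a(y)-2Sg\big)+\big(Da(x)-Da(y)\big)\Delta Z_0+\tfrac12h^2\big(b(x)-b(y)\big),\label{eq:g1}\\
  g_2-g&=2h\big(a(x)-a(y)-2Sg\big)+h\rho+\big(Da(x_1)-Da(x)\big)\Delta Z_1\label{eq:g2}\\
  &\quad+\big\{\big(Da(x)-Da(y)\big)\barZ_0-Sh(g_1-g)\notag\\
  &\qquad\quad+2h^2\big(b(x)-b(y)\big)+\tfrac12h^2\big(b(x_1)-b(x)\big)\big\}.\notag
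\end{align}

If $\chi_0=v$, then $|\Delta W_i|\le h^{1/2}|v|$ and $|\Delta Z_i|+|\barZ_0|\le Ch^{3/2}|v|$. By \eqref{eq:lip}, changing $\chi_0$ from $0$ to $v$ moves each of $x_1$, $y_2$, $g_1$ and $\rho$ by at most $Ch^{1/2}|v|$. Since $Da$ is bounded, it then moves each term on the right of \eqref{eq:g2} by at most $Ch^{3/2}|v|$. This proves \eqref{eq:H3}.

For the other two bounds, let $\cO_p(s)$ denote a random vector of $L^p$ norm at most $Cs$, and put $r\coloneqq h^{1/2}+h|u|$. Note that
\[
  h^{1/2}\le r,\qquad h(1+|x|+|y|)\le3r,\qquad |g|\le h^{1/2}r .
\]
By \eqref{eq:lip}, the braces in \eqref{eq:x1} and \eqref{eq:y2} are $\cO_p(hr)$. Moreover $x_1-x=\cO_p(r)$ and $g_1-g=\cO_p(h|g|)$, so the braces in \eqref{eq:g2} are $\cO_p(h^{3/2}|g|+h^2r)=\cO_p(h^2r)$.

It remains to expand $\rho$. For $0\le t\le h$ let $z_t\coloneqq x+ta(x)+W_t$, so that $z_t-x=\cO_p(r)$ and $x_1-z_h=\cO_p(hr)$. It\^o's formula for $a(z_t)$ gives
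\begin{align*}
  \rho&=\int_0^h\big(Da(z_t)-Da(x)\big)\di W_t\\
  &\quad+\int_0^h\Big(b(z_t)-b(x)+Da(z_t)\big(a(x)-a(z_t)\big)\Big)\di t+a(x_1)-a(z_h).
\end{align*}
The stochastic integral is centred, and is $\cO_p(h^{1/2}r)$ by the Burkholder--Davis--Gundy (BDG) inequality. The second line is $\cO_p(hr)$. Also, $(Da(x_1)-Da(x))\Delta Z_1$ is centred and $\cO_p(h^{3/2}r)$, because $\Delta Z_1$ is independent of $x_1$. Inserting these estimates in \eqref{eq:y2} and \eqref{eq:g2}, we obtain
\[
  H=2hB+M+\cO_p(h^{1/2}r),\qquad \E M=0,\qquad M=\cO_p(r),
\]
where $B\coloneqq\big(a(y),\,h^{-3/2}(a(x)-a(y)-2Sg)\big)$. As $|B|\le C(1+|u|)$, this gives \eqref{eq:H2}. Dissipativity acts on the first component and the spring on the second:
\[
  \inner{u,B}\le\beta-\alpha|y|^2-(2S-\lambda)h^{-3}|g|^2\le\beta-\gamma|u|^2 .
\]
Hence $\inner{u,\E H}\le2\beta h-2\gamma h|u|^2+Ch|u|+Ch^{3/2}|u|^2$, and \eqref{eq:H1} follows for small $h$ by Young's inequality. \qed

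\subsubsection*{Proof of Theorem~\ref{thm:moments}}
By Taylor's theorem,
\[
  |u+H|^p\le|u|^p+p|u|^{p-2}\inner{u,H}+C\big(|u|^{p-2}|H|^2+|H|^p\big).
\]
Take expectations and apply \eqref{eq:H1}, \eqref{eq:H2} and then Young's inequality. For small $h$,
\begin{equation}\label{eq:drift}
\begin{aligned}
  \E|u+H(u,\chi)|^p&\le(1-p\gamma h+Ch^2)|u|^p+Ch(1+|u|^{p-2})\\
  &\le(1-\gamma h)|u|^p+Ch .
\end{aligned}
\end{equation}
Iterating gives $\E|U_k|^p\le|x_0|^p+C/\gamma$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:weights}}
We first exponentiate the case $p=2$ of \eqref{eq:drift}. Fix $u$ and write $u+H(u,\chi)=A+J$, with $A$ deterministic and $\E J=0$. By \eqref{eq:H3}, $|J|\le C(1+|\chi|)$, so $\E\,\e^{3\theta_0|J|^2}\le C$ for some constant $\theta_0>0$. For $0<\theta\le\theta_0$, the variable $\zeta\coloneqq\theta(2\inner{A,J}+|J|^2)$ satisfies
\[
  |\zeta|\le\theta^2|A|^2/\theta_0+2\theta_0|J|^2,\qquad
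  \zeta^2\le C\theta^2(1+|A|^2)\,\e^{\theta_0|J|^2}.
\]
Thus $\E[\zeta^2\e^{|\zeta|}]\le s\e^s$ with $s=C\theta^2(1+|A|^2)$. Since $\e^\zeta\le1+\zeta+\zeta^2\e^{|\zeta|}$,
\[
  \E\,\e^\zeta\le1+\theta\,\E|J|^2+s\e^s\le\exp\big(\theta\,\E|J|^2+2s\big).
\]
Now $\theta|A+J|^2=\theta|A|^2+\zeta$ and $\E|A+J|^2=|A|^2+\E|J|^2$. Together with \eqref{eq:drift}, this yields
\begin{align*}
  \log\E\,\e^{\theta|u+H(u,\chi)|^2}
  &\le(\theta+C\theta^2)\,\E|u+H(u,\chi)|^2+C\theta^2\\
  &\le\theta\big(1-\tfrac12\gamma h\big)|u|^2+C\theta h
\end{align*}
for $0<\theta\le ch$, if the constant $c$ is small enough. In other words,
\[
  \exp\Big(\theta|U_k|^2+\tfrac12\gamma\theta h\sum_{j<k}|U_j|^2-C\theta hk\Big),\qquad k\ge0,
\]
is a supermartingale. As $|U_0|=|x_0|$ and $T>1$, we conclude that
\begin{equation}\label{eq:expsum}
  \E\exp\Big(\tfrac12\gamma\theta h\sum_{k<N/2}|U_k|^2\Big)\le\e^{C\theta T},\qquad0<\theta\le ch .
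\end{equation}

We turn to $R$. By \eqref{eq:g1} and the boundedness of $Da$, $|g_{2k+1}|\le C(|g_{2k}|+h^{3/2}|\chi_k|)$. For either choice of shifts in \eqref{eq:R}, therefore,
\begin{equation}\label{eq:Q}
  Q\le C_1h^4\sum_{k<N/2}\big(|U_k|^2+|\chi_k|^2\big)
\end{equation}
with a constant $C_1$. Put $K\coloneqq4p^2C_1$. We have $R^p\le\e^{-pI-p^2Q}\,\e^{p^2Q}$, and the first factor has second moment one by \eqref{eq:mart} with $q=2p$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
  (\E R^p)^4\le\big(\E\,\e^{2p^2Q}\big)^2
  \le\E\exp\Big(Kh^4\sum_{k<N/2}|U_k|^2\Big)\;\E\exp\Big(Kh^4\sum_{k<N/2}|\chi_k|^2\Big).
\end{equation}
For small $h$ we may take $\theta=2Kh^3/\gamma$ in \eqref{eq:expsum}, so the first factor on the right is at most $\e^{CTh^3}$. The second equals $(1-2Kh^4)^{-dN}\le\e^{CTh^3}$. This proves the first claim.

Now let $Th^3\le1$. Theorem~\ref{thm:moments} and \eqref{eq:Q} give $\|Q\|_{2p}\le CTh^3$. Since $I$ is an It\^o integral with quadratic variation $Q$, the BDG inequality gives $\|I\|_{2p}\le C(Th^3)^{1/2}$. From $|R-1|\le(1+R)|\log R|$ and the first claim with exponent $2p$,
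\[
  \|R-1\|_p\le\|1+R\|_{2p}\,\|I+Q/2\|_{2p}\le C(Th^3)^{1/2},
\]
which is the second claim. \qed

\subsubsection*{Proof of Theorem~\ref{thm:level}}
Write
\begin{equation}\label{eq:split}
  P=\Phi(Y^f_N)(R^f-1)-\Phi(Y^c_N)(R^c-1)+\big(\Phi(Y^f_N)-\Phi(Y^c_N)\big).
\end{equation}
Since $\Phi$ grows at most linearly, H\"older's inequality and Theorems~\ref{thm:moments} and~\ref{thm:weights} bound the first two terms by $C(Th^3)^{1/2}$ in $L^p$. For Lipschitz $\Phi$, the last term is at most $Ch^{3/2}$ in $L^p$ by Theorem~\ref{thm:moments}.

For $\Phi=\mathbf 1_G$, the last term vanishes unless the segment from $Y^f_N$ to $Y^c_N$ meets $\partial G$. Hence, for every $\delta>0$,
\begin{equation}\label{eq:layer}
  \E|P|^p\le C\Big((Th^3)^{p/2}+\Prob(Y^f_N\in G_\delta)+\Prob(|g_N|>\delta)\Big).
\end{equation}
Take $\delta=h^{3/2-\xi}$. The first probability is at most $C_\rho C_v\delta$ by Assumption~\ref{asm:ind}. By Markov's inequality and Theorem~\ref{thm:moments} with exponent $2/\xi$, the second is at most $Ch^2$. \qed

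\subsubsection*{Proof of Theorem~\ref{thm:main}}
As $h_0\le T^{-1/3}$, all step sizes are small when $\epsilon$ is small, and $Th_\ell^3\le2^{-3\ell}$. Theorem~\ref{thm:level} with $p=2$ and $\xi=1/6$ provides a constant $C_2$ such that
\begin{equation}\label{eq:decay}
  \E P_\ell^2\le C_2\,2^{-4\ell/3}
\end{equation}
for $\ell\ge1$. We may include $\ell=0$: by \eqref{eq:girsanov} on level one, $\E P_0^2=\E[\Phi(Y^c_N)^2R^c]$, which is bounded by Theorems~\ref{thm:moments} and~\ref{thm:weights}.

Next we identify the limit of the telescoping sum. For fixed $T$, the error $\barX_n-X_{nh}$ has increments
\[
  \int_{nh}^{(n+1)h}\big(a(\barX_n)-a(X_t)\big)\di t+Da(\barX_n)\Delta Z_n+\tfrac12h^2b(\barX_n).
\]
On this interval $\E|X_t|\le C_T$ and $\E|X_t-X_{nh}|\le C_Th^{1/2}$, where $C_T$ may depend on $T$. So $e_n\coloneqq\E|\barX_n-X_{nh}|$ satisfies $e_0=0$ and $e_{n+1}\le(1+Ch)e_n+C_Th^{3/2}$, and
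\begin{equation}\label{eq:consistent}
  \barX^h_T\to X_T\quad\text{in }L^1\text{ as }h\to0 .
\end{equation}
It follows that $\E\Phi(\barX^h_T)\to\E\Phi(X_T)$. For an indicator this uses $\Prob(X_T\in\partial G)=0$, which holds because $\vol(\partial G)=0$ and $X_T$ has a density by Girsanov's theorem. Consequently, by \eqref{eq:girsanov} and \eqref{eq:decay},
\[
  |\E\hatphi-\E\Phi(X_T)|\le\sum_{\ell>L}\|P_\ell\|_2\le C\,2^{-2L/3},
\]
with $C$ independent of $T$.

Choose
\[
  L=\lceil2\log_2(1/\epsilon)\rceil,\qquad N_\ell=\lceil20\,C_2\,\epsilon^{-2}2^{-7\ell/6}\rceil .
\]
By \eqref{eq:erg} and the choice of $T$, the bias is at most $\epsilon/4+C\epsilon^{4/3}\le\epsilon/2$ for small $\epsilon$. Since $\sum_{\ell\ge0}2^{-\ell/6}<10$, the variance is at most $\sum_\ell\E P_\ell^2/N_\ell\le\epsilon^2/2$. The mean square error is therefore at most $\epsilon^2$, and
\[
  \Cost=\frac T{h_0}\sum_{\ell=0}^L2^\ell N_\ell\le\frac T{h_0}\big(200\,C_2\,\epsilon^{-2}+2^{L+1}\big)\le C\epsilon^{-2}\frac T{h_0}.
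\]
Finally, $T$ is of order $|\log\epsilon|$, and the largest admissible $h_0$ is of order $T^{-1/3}$ for Lipschitz payoffs and $(T\log T)^{-1/2}$ for indicator payoffs. \qed

\subsubsection*{Proof of Proposition~\ref{prop:nodensity}}
Only \eqref{eq:decay} for $\ell\ge1$ needs a new proof. We compare $Y^f_N$ with $X_T$ by combining closeness in probability with closeness in total variation, as in the generalised couplings of \cite{KS}.

For a Lipschitz drift, the time-one transition density of \eqref{eq:sde} is bounded on $\bR^d\times\bR^d$ \cite[Theorem~1.2(i)]{MPZ}. By the Markov property and Assumption~\ref{asm:ind}(a), $\Prob(X_T\in G_\delta)\le C\delta$ for all $T>1$ and $\delta>0$.

Let $\varrho$ be the Prokhorov distance between laws. It is the infimum of those $\eta>0$ for which each law gives every Borel set at most $\eta$ more mass than the other law gives its $\eta$-neighbourhood, and it metrises weak convergence. Let $h$ be small with $Th^3\le1$, and put $\eta_h\coloneqq h^{4/3}+(Th^3)^{1/2}$, so that $\eta_{h/2}\le2^{-4/3}\eta_h$. Theorem~\ref{thm:moments} with $p=8$ gives $\Prob(|g_N|>h^{4/3})\le Ch^{4/3}$. By this, \eqref{eq:girsanov} and Theorem~\ref{thm:weights},
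\begin{align*}
  &\varrho(\barX^h_T,Y^f_N)+\varrho(Y^f_N,Y^c_N)+\varrho(Y^c_N,\barX^{2h}_T)\\
  &\qquad\le\|R^f-1\|_1+Ch^{4/3}+\|R^c-1\|_1\le C\eta_h .
\end{align*}
Summing over the step sizes $h,h/2,h/4,\dots$ and using \eqref{eq:consistent}, we get $\varrho(Y^f_N,X_T)\le C\eta_h$. Therefore
\[
  \Prob(Y^f_N\in G_\delta)\le\Prob(X_T\in G_{\delta+C\eta_h})+C\eta_h\le C(\delta+\eta_h).
\]
Inequality \eqref{eq:layer}, which did not use Assumption~\ref{asm:ind}(b), now gives $\E P^2\le C\eta_h$ on taking $\delta=h^{4/3}$. Since $\eta_{h_\ell}\le2\cdot2^{-4\ell/3}$, this is \eqref{eq:decay}. \qed

\begin{thebibliography}{99}

\bibitem{AMS}
S. Aida, T. Masuda, and I. Shigekawa, \emph{Logarithmic Sobolev inequalities and exponential integrability}, J. Funct. Anal. \textbf{126} (1994), 83--101.

\bibitem{AC}
J. M. Altschuler and S. Chewi, \emph{Shifted composition III: Local error framework for KL divergence}, arXiv:2412.17997.

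\bibitem{Avi}
R. Avikainen, \emph{On irregular functionals of SDEs and the Euler scheme}, Finance Stoch. \textbf{13} (2009), 381--401.

\bibitem{BG}
S. G. Bobkov and F. G\"otze, \emph{Exponential integrability and transportation cost related to logarithmic Sobolev inequalities}, J. Funct. Anal. \textbf{163} (1999), 1--28.

\bibitem{FG}
W. Fang and M. B. Giles, \emph{Multilevel Monte Carlo method for ergodic SDEs without contractivity}, J. Math. Anal. Appl. \textbf{476} (2019), 149--176.

\bibitem{Giles}
M. B. Giles, \emph{Multilevel Monte Carlo path simulation}, Oper. Res. \textbf{56} (2008), 607--617.

\bibitem{GHM}
M. B. Giles, D. J. Higham, and X. Mao, \emph{Analysing multi-level Monte Carlo for options with non-globally Lipschitz payoff}, Finance Stoch. \textbf{13} (2009), 403--413.

\bibitem{GMSVZ}
M. B. Giles, M. B. Majka, L. Szpruch, S. J. Vollmer, and K. C. Zygalakis, \emph{Multi-level Monte Carlo methods for the approximation of invariant measures of stochastic differential equations}, Stat. Comput. \textbf{30} (2020), 507--524.

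\bibitem{HR}
H. Hoel and S. Ragunathan, \emph{Higher-order spring-coupled multilevel Monte Carlo method for invariant measures}, arXiv:2403.06310 (2024).

\bibitem{KS}
A. Kulik and M. Scheutzow, \emph{Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach}, Ann. Probab. \textbf{48} (2020), 3041--3076.

\bibitem{KP}
T. G. Kurtz and P. Protter, \emph{Wong--Zakai corrections, random evolutions, and simulation schemes for SDEs}, Stochastic Analysis, Academic Press, 1991, pp.~331--346.

\bibitem{LL}
X. Li and J.-P. Liu, \emph{Quantum algorithms for Gibbs expectation of non-log-concave and heavy-tailed distributions}, arXiv:2604.00656 (2026).

\bibitem{MSH}
J. C. Mattingly, A. M. Stuart, and D. J. Higham, \emph{Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise}, Stochastic Process. Appl. \textbf{101} (2002), 185--232.

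\bibitem{MPZ}
S. Menozzi, A. Pesce, and X. Zhang, \emph{Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift}, J. Differential Equations \textbf{272} (2021), 330--369; arXiv:2006.07158.

\bibitem{MT}
S. P. Meyn and R. L. Tweedie, \emph{Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes}, Adv. in Appl. Probab. \textbf{25} (1993), 518--548.

\bibitem{MilT}
G. N. Milstein and M. V. Tretyakov, \emph{Stochastic numerics for mathematical physics}, Springer, 2004.

\end{thebibliography}

\end{document}
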